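\documentclass[12pt]{amsart}
\usepackage[hmargin=1in,height=8.6in]{geometry}
\usepackage{amssymb,amsthm,bm}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\diff}{{\rm d}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\lev}{L\'evy }

\title[Phase-type fitting of scale functions]{Phase-type fitting of scale functions:\\ a short proof by convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
\cite{EY10} computed the $q$-scale function, $q>0$, of a spectrally negative
\lev process with phase-type jumps, and used it to approximate the scale
function of an arbitrary spectrally negative \lev process. We derive both
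results from one elementary identity for the position of the process at an
exponential time. By this identity, convergence in distribution of the
processes gives convergence of the integrated scale functions. Convexity then
lets us differentiate twice. The derivatives converge at every positive point
where the limiting scale function is differentiable, so the original
assumptions on second derivatives are not needed. At the origin convergence can
fail, and we construct a phase-type sequence for which the original assertions
hold there too.
\end{abstract}

\maketitle
\noindent{\small\textbf{Key words:} scale functions; phase-type distributions;
spectrally negative \lev processes; log-concavity; dividend problem}

\section{Introduction}

The dividend problem of \cite{DF57} asks how a company should distribute its
surplus so as to maximize the expected discounted payments made before ruin.
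When the surplus is a spectrally negative \lev process and $q>0$ is the discount
rate, \cite{APP07} expressed the value of a barrier strategy through the scale
function $W=W^{(q)}$ and its derivative, and \cite{L08} gave a condition for
such a strategy to be optimal. To use these results one has to evaluate $W$ and
$W'$.

The main result of \cite{EY10} addresses this in two steps. Their
Proposition~3.1 gives $W$ in closed form when the jumps are of phase type. Their
Section~3.3 shows that these functions approximate a general scale function and,
under further assumptions, its derivative.

The closed form was first derived from the Wiener--Hopf factorization of
\cite{AAP04}. Its shortest proof is by partial fractions; see
\citet[Section~5.4]{KKR12} and \citet[Proposition~2.1]{EY14}. Matrix versions
are due to \cite{I21} and \cite{AP26}.

The shortest proofs of convergence that we know apply the extended continuity
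theorem for Laplace transforms. This requires the Laplace exponents to converge
on the positive axis. That is a statement about exponential moments, and it
needs an argument of its own, in general the convergence theorem for \lev
triplets. \citet[Proposition~3.1]{EY14} treat jump parts of bounded variation
with a common Gaussian coefficient, \citet[Proposition~4.1]{MVJ15} treat a
lattice scheme, and \cite{BO20} treat compound Poisson processes with drift. For
$W'$, \cite{EY10} apply the continuity theorem again. To do so they assume that
the exponentially tilted scale functions, both the target and its approximants,
are $C^2$, concave and of finite slope at zero.

This paper gives a simpler proof of the approximation theorem. Let $Y$ be the
position of the process at an independent exponential time of rate $q$, and let
$\zeta$ be the positive point at which the Laplace exponent equals $q$. Then
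\begin{equation}\label{key}
1+q\int_0^x W(y)\,\diff y=e^{\zeta x}\,\p\{Y>0\}+\p\{Y\le -x\},\qquad x\in\R .
\end{equation}
The right side is continuous under convergence in distribution. The left side is
convex and $W$ is log-concave, so the convergence passes to $W$ and then to $W'$.

This route has three benefits. First, it uses the convergence of characteristic
functions only. Exponential moments, triplet convergence, the Skorokhod topology
and the continuity theorem for Laplace transforms do not enter. Second, the same
one-line inequality handles $W$ and $W'$, with no smoothness theory and none of
the extra assumptions above. Third, the proof of \eqref{key} also locates the
roots of the Cram\'er--Lundberg equation, which is all the preparation that the
closed form needs. The partial fraction step itself is the known one, and we do
not claim to shorten it.

The ingredients are classical, and our contribution is the way they are
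combined. Identity \eqref{key} is the integrated form of the formula for the
resolvent density; see \cite{B75}, \cite{P05} and \citet[Chapter~8]{K06}.
\cite{I21} also starts from a version of that formula. Log-concavity of $W$ is
usually read from the excursion formula for $W'/W$ \citep[Section~8.2]{K06}. We
prove both facts directly. The closest result on derivatives that we know is
\citet[Proposition~4.1]{D13}, which obtains their convergence for $q=0$ when
processes of bounded variation converge to one of unbounded variation. We have
not compared our argument with the proof given there, and we claim no priority
for using the monotonicity of $W'/W$.

Section~\ref{sec:scale} sets out the notation and three lemmas.
Section~\ref{sec:ph} states the closed form and the approximation theorem.
Section~\ref{sec:mero} treats the companion series formula and error bounds for
meromorphic processes. The proofs are collected in the appendix.

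\section{Scale functions and the dividend problem}\label{sec:scale}

Let $X$ be a spectrally negative \lev process with $X_0=0$ and Laplace exponent
\[
\psi(s)=\hat\mu s+\frac12\sigma^2s^2
+\int_{(-\infty,0)}\big(e^{sz}-1-sz1_{\{z>-1\}}\big)\nu(\diff z),
\qquad \re s\ge0,
\]
so that $\E[e^{sX_t}]=e^{t\psi(s)}$. Put
$\mu:=\hat\mu-\int_{(-1,0)}z\,\nu(\diff z)\in(-\infty,\infty]$. Negatives of
subordinators are excluded throughout; thus $\mu>0$ if $\sigma=0$.

We fix $q>0$ and omit it from the notation. On $[0,\infty)$ the function $\psi$
is convex, vanishes at $0$ and tends to infinity. Hence $\psi(s)=q$ has exactly
one positive root $\zeta$, and $\psi<q$ on $[0,\zeta)$.

\subsection{Scale functions}
We take the following textbook facts as given; see \citet[Theorems~3.12 and~8.1,
Section~8.2]{K06}. The scale function $W$ vanishes on $(-\infty,0)$, is
continuous and nondecreasing on $[0,\infty)$, is positive on $(0,\infty)$, and
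satisfies
\begin{equation}\label{LT}
\int_0^\infty e^{-sx}W(x)\,\diff x=\frac1{\psi(s)-q},\qquad s>\zeta .
\end{equation}
Let $\tau_b^+$ and $\tau_b^-$ be the first passage times of $X$ strictly above
and below $b$. For $h\ge0$ and $x>0$, we have $X_{\tau_h^+}=h$ on
$\{\tau_h^+<\infty\}$ and
\begin{equation}\label{exit}
\E\big[e^{-q\tau_h^+}\big]=e^{-\zeta h},\qquad
\E\big[e^{-q\tau_h^+};\,\tau_h^+<\tau_{-x}^-\big]=\frac{W(x)}{W(x+h)} .
\end{equation}
Only for convergence at the origin shall we need the boundary values
\citep[Lemmas~4.3 and~4.4]{KS07}
\begin{equation}\label{zero}
W(0)=\begin{cases}0,&\sigma>0,\\ 1/\mu,&\sigma=0,\end{cases}
\qquad
W'(0+)=\begin{cases}2/\sigma^2,&\sigma>0,\\
(q+\nu(-\infty,0))/\mu^2,&\sigma=0,\ \nu\text{ finite},\end{cases}
\end{equation}
where $1/\infty=0$. For a pure drift, $W(x)=e^{qx/\mu}/\mu$ and all of these
facts can be checked directly. As usual, we write
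\[
Z(x):=1+q\int_0^xW(y)\,\diff y,\qquad W_\zeta(x):=e^{-\zeta x}W(x).
\]

Let $\kappa$ be an exponential time of rate $q$, independent of $X$, and define
\begin{equation}\label{phi}
Y:=X_\kappa,\qquad p:=\p\{Y>0\},\qquad
\varphi(s):=\frac q\zeta\,\frac{s-\zeta}{\psi(s)-q}.
\end{equation}
It is well known that $\varphi(s)=\E[\exp(s\inf_{t\le\kappa}X_t)]$
\citep[Section~8.1]{K06}, so $\varphi$ is the Wiener--Hopf factor $\varphi_q^-$
of \cite{EY10}. We mention this to match their notation; our proofs use only the
definition \eqref{phi}.

\begin{lemma}\label{lem:key}
\begin{enumerate}
\item The function $\varphi$ is finite, continuous and nonzero on
$\{\re s\ge0\}$, its value at $\zeta$ being $p>0$.
\item $Z(x)=pe^{\zeta x}+\p\{Y\le-x\}$ for all $x\in\R$. In particular, $Y$ has
no atoms.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:shape}
The functions $Z$ and $-\log W$ are convex on $(0,\infty)$.
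\end{lemma}

Thus $W$ has one-sided derivatives $W'_\pm$ on $(0,\infty)$, and they agree
outside a countable set. The third lemma is a standard property of convex
functions \citep[Sections~24 and~25]{R70}.

\begin{lemma}\label{lem:convex}
Let convex functions $f_n$ converge pointwise to a finite function $f$ on
$(0,\infty)$. Then $f'_{n,\pm}(x)\to f'(x)$ wherever $f$ is differentiable. The
convergence is locally uniform if $f\in C^1(0,\infty)$.
\end{lemma}

\subsection{Barrier strategies}
Suppose that $W\in C^1(0,\infty)$ and that all surplus above a level $a>0$ is
paid out. By \cite{APP07}, the expected discounted dividends from initial
capital $x\ge0$ are
\begin{equation}\label{value}
v_a(x)=\frac{W(x\wedge a)}{W'(a)}+(x-a)^+ .
\end{equation}
This is why the derivative has to be approximated along with $W$.

\section{Scale functions for processes with phase-type jumps}\label{sec:ph}

\subsection{The processes}
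We say that $X$ has \emph{phase-type jumps} if
\[
X_t=\mu t+\sigma B_t-\sum_{j=1}^{N_t}J_j ,
\]
where $B$ is a standard Brownian motion, $N$ is a Poisson process of rate
$\lambda\ge0$, and the $J_j$ are copies of the absorption time of a finite
Markov chain, all independent. If the chain has initial law $\bm\alpha$,
subgenerator $\bm T$ and exit vector $\bm t=-\bm T\bm 1$, then $\psi$ is the
rational function
\begin{equation}\label{psiPH}
\psi(s)=\mu s+\frac12\sigma^2s^2
+\lambda\big(\bm\alpha(s\bm I-\bm T)^{-1}\bm t-1\big).
\end{equation}

Let $-\xi_1,\dots,-\xi_d$ be the distinct roots of $\psi(s)=q$ in
$\{\re s<0\}$, with multiplicities $m_1,\dots,m_d$. Let $-\eta_j$ run through
the poles of $\psi$, repeated according to multiplicity. Define
\[
A_{i,k}:=\frac1{(m_i-k)!\,\xi_i^k}\,
\frac{\diff^{m_i-k}}{\diff s^{m_i-k}}\Big[(s+\xi_i)^{m_i}\varphi(s)\Big]_{s=-\xi_i},
\qquad \varrho:=\sum_{i=1}^dA_{i,1}\,\xi_i ,
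\]
and distinguish two cases:
\begin{align*}
&\textbf{Case 1 }(\sigma>0): &w_0&:=0, &\theta&:=\frac2{\sigma^2};\\
&\textbf{Case 2 }(\sigma=0,\ \mu>0): &w_0&:=\frac1\mu,
&\theta&:=\frac{q+\lambda}{\mu^2}-\frac\zeta\mu .
\end{align*}

\subsection{The closed form}
The following contains Lemmas~3.1 and~3.2 and Proposition~3.1 of \cite{EY10}.
The roots may be complex or repeated, and the representation
$(\bm\alpha,\bm T)$ need not be minimal.

\begin{theorem}\label{thm:formula}
Let $q>0$ and let $X$ have phase-type jumps. Then
\begin{equation}\label{product}
\varphi(s)=\prod_j\Big(1+\frac s{\eta_j}\Big)\prod_{i=1}^d\Big(1+\frac s{\xi_i}\Big)^{-m_i},
\end{equation}
and, for $x\ge0$,
\begin{equation}\label{formula}
W(x)=w_0e^{\zeta x}+\frac\zeta q\sum_{i=1}^d\sum_{k=1}^{m_i}A_{i,k}
\Big(\frac{\xi_i}{\zeta+\xi_i}\Big)^k
\bigg[e^{\zeta x}-e^{-\xi_ix}\sum_{j=0}^{k-1}\frac{((\zeta+\xi_i)x)^j}{j!}\bigg].
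\end{equation}
Moreover $\zeta/q=\theta/\varrho$, unless $X$ is a pure drift, in which case the
sum is empty.
\end{theorem}

\subsection{Approximating a general scale function}
A subscript $n$ marks the objects attached to a process $X^{(n)}$; in particular
$W_{\zeta,n}(x)=e^{-\zeta_nx}W_n(x)$.

\begin{theorem}\label{thm:approx}
Let $q>0$, and let $X$ and $X^{(n)}$ be spectrally negative \lev processes such
that $X_1^{(n)}\to X_1$ in distribution.
\begin{enumerate}
\item We have $\zeta_n\to\zeta$, and $\int_IW_n\to\int_IW$ for every bounded
interval $I$.
\item We have $W_n\to W$ locally uniformly on $(0,\infty)$.
\item We have $W'_{n,\pm}(x)\to W'(x)$ at every $x>0$ where $W$ is
differentiable, and locally uniformly on $(0,\infty)$ if $W\in C^1(0,\infty)$.
\end{enumerate}
Furthermore, every $X$ is the limit in this sense of processes $X^{(n)}$ with
phase-type jumps, which can be chosen so that
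\begin{enumerate}
\item[(4)] $W_n(0)\to W(0)$ and, if $\sigma>0$ or $\nu$ is finite,
$W_n'(0+)\to W'(0+)$.
\end{enumerate}
All four statements also hold with $W_{\zeta,n}$ and $W_\zeta$ in place of $W_n$
and $W$.
\end{theorem}

Part (3) includes processes with $\sigma=0$ and infinite $\nu$, such as the CGMY
process, which the assumptions on derivatives in \citet[Section~3.3]{EY10} rule
out. By \eqref{value}, if $W\in C^1(0,\infty)$ then $v_{a,n}(x)\to v_a(x)$ for
all $a,x>0$ along any convergent phase-type sequence.

\begin{remark}
\cite{EY10} state their limits for $x\ge0$. At $x=0$ the sequence has to be
chosen suitably, as in (4). For example, let $X$ be in Case~2 and let
$X^{(n)}=X+B/n$, with $B$ an independent Brownian motion. By \eqref{zero},
$W_n(0)=0$ and $W_n'(0+)=2n^2$, whereas $W(0)=1/\mu$ and $W'(0+)<\infty$.
\end{remark}

\section{Scale functions for meromorphic processes}\label{sec:mero}

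Meromorphic processes were introduced by \cite{KKP12}. Of the properties that
define them in \citet[Definition~4.1]{EY10}, we need only
\begin{equation}\label{mero}
\varphi(s)=\prod_{k=1}^\infty\frac{1+s/\eta_k}{1+s/\xi_k}\quad(s>0),
\qquad 0<\xi_1<\eta_1<\xi_2<\eta_2<\cdots .
\end{equation}
Following that paper, put
\[
C_k^{(m)}:=1_{\{k\le m\}}\,\frac\zeta q\,\frac{\xi_k}{\zeta+\xi_k}
\Big(1-\frac{\xi_k}{\eta_k}\Big)
\prod_{i\le m,\ i\ne k}\frac{1-\xi_k/\eta_i}{1-\xi_k/\xi_i}.
\]
By interlacing, every factor in the last product is positive, and those with
$i>k$ exceed one. So $C_k^{(m)}$ is nonnegative and increases with $m$ to a
limit $C_k$. Set
\[
\overline W_m(x):=\frac{e^{\zeta x}}{\psi'(\zeta)}-\sum_{k=1}^mC_k^{(m)}e^{-\xi_kx},
\qquad \delta_m:=\overline W_m(0)-W(0).
\]

\begin{proposition}\label{prop:mero}
If $q>0$ and \eqref{mero} holds, then
\begin{equation}\label{series}
W(x)=\frac{e^{\zeta x}}{\psi'(\zeta)}-\sum_{k=1}^\infty C_ke^{-\xi_kx},\qquad x\ge0 .
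\end{equation}
Moreover $\delta_m\downarrow0$, we have $0\le\overline W_m-W\le\delta_m$ on
$[0,\infty)$, and
\[
0\le W'(x)-\overline W_m'(x)\le\delta_m\sup_{k\ge1}\xi_ke^{-\xi_kx}
\le\frac{\delta_m}{ex},\qquad x>0 .
\]
\end{proposition}

This recovers Proposition~4.1 of \cite{EY10} and slightly tightens the bounds in
their Propositions~4.2 and~4.3.

\appendix
\section{Proofs}

\subsection{Proof of Lemma \ref{lem:key}}
The strong Markov property at $\tau_y^+$, the lack of memory of $\kappa$ and
\eqref{exit} give
\begin{equation}\label{tail}
\p\{Y>y\}=\p\{\tau_y^+<\kappa\}\,\p\{Y>0\}=pe^{-\zeta y},\qquad y\ge0 .
\end{equation}
This is (2) for $x\le0$. With $G(s):=\E[e^{sY};Y\le0]$, it follows that
\[
\frac q{q-\psi(s)}=\E[e^{sY}]=\frac{p\zeta}{\zeta-s}+G(s),\qquad 0<s<\zeta .
\]
As $s\uparrow\zeta$ the left side tends to infinity while $G\le1$, so $p>0$.
Clearing denominators,
\begin{equation}\label{cleared}
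\big(\psi(s)-q\big)\big(p\zeta-(s-\zeta)G(s)\big)=q(s-\zeta).
\end{equation}
Both sides are analytic on $\{\re s>0\}$ and continuous on $\{\re s\ge0\}$, so
\eqref{cleared} holds on the closed half-plane. Neither factor on the left can
vanish when $s\ne\zeta$, and $\varphi(s)=p-(s-\zeta)G(s)/\zeta$. This proves (1).

For $s>\zeta$, \eqref{cleared} reads $q/(\psi(s)-q)+G(s)=p\zeta/(s-\zeta)$. By
\eqref{LT} and uniqueness of Laplace transforms,
\[
qW(y)\,\diff y+\p\{-Y\in\diff y\}=p\zeta e^{\zeta y}\,\diff y
\qquad\text{on }[0,\infty).
\]
Taking the mass of $[0,x)$ gives $Z(x)-1+(1-p-\p\{Y\le-x\})=p(e^{\zeta x}-1)$,
which is (2) for $x>0$. Since $Z$ is continuous, $Y$ has no atoms. \qed

\subsection{Proof of Lemmas \ref{lem:shape} and \ref{lem:convex}}
The function $Z$ is convex because $W$ is nondecreasing. The event
$\{\tau_h^+<\tau_{-x}^-\}$ in \eqref{exit} grows with $x$, so
\[
\frac{W(x)}{W(x+h)}\le\frac{W(x+h)}{W(x+2h)},\qquad x,h>0 .
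\]
Thus $-\log W$ is midpoint convex and, being continuous, convex.

For Lemma~\ref{lem:convex}, let $n\to\infty$ and then $h\downarrow0$ in
\[
\frac{f_n(x)-f_n(x-h)}h\le f'_{n,\pm}(x)\le\frac{f_n(x+h)-f_n(x)}h .
\]
The last assertion holds because monotone functions that converge pointwise to a
continuous limit converge locally uniformly. \qed

\subsection{Proof of Theorem \ref{thm:formula}}
By Lemma~\ref{lem:key}(1), all zeros and poles of the rational function
$\varphi$ lie in $\{\re s<0\}$. By \eqref{phi} they are the $-\eta_j$ and the
$-\xi_i$, respectively. As $\varphi(0)=1$, \eqref{product} follows.

Since $\bm\alpha(s\bm I-\bm T)^{-1}\bm t=O(1/s)$, equations \eqref{phi} and
\eqref{psiPH} give, in both cases,
\begin{equation}\label{infty}
\frac\zeta q\,\varphi(s)=w_0+\frac\theta s+O(s^{-2}),\qquad s\to\infty .
\end{equation}
By the definition of $A_{i,k}$, the partial fraction expansion is therefore
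\begin{equation}\label{pf}
\frac{s-\zeta}{\psi(s)-q}=\frac\zeta q\,\varphi(s)
=w_0+\frac\zeta q\sum_{i,k}A_{i,k}\Big(\frac{\xi_i}{s+\xi_i}\Big)^k .
\end{equation}
Divide by $s-\zeta$ and invert the Laplace transforms. This gives
\eqref{formula}, because $\xi^k(s+\xi)^{-k}(s-\zeta)^{-1}$ is the transform of
\[
\int_0^xe^{\zeta(x-y)}\frac{\xi^ky^{k-1}e^{-\xi y}}{(k-1)!}\,\diff y
=\Big(\frac\xi{\zeta+\xi}\Big)^k
\bigg[e^{\zeta x}-e^{-\xi x}\sum_{j=0}^{k-1}\frac{((\zeta+\xi)x)^j}{j!}\bigg].
\]

The coefficients of $1/s$ in \eqref{infty} and \eqref{pf} show that
$\theta=\zeta\varrho/q$. In Case~1, $\theta>0$. In Case~2, $\psi(\zeta)=q$ gives
$\mu^2\theta=\lambda\E[e^{-\zeta J_1}]$, which is positive unless $\lambda=0$.
So $\zeta/q=\theta/\varrho$ unless $X$ is a pure drift. \qed

\subsection{Proof of Theorem \ref{thm:approx}}
\emph{Parts (1)--(3).} The characteristic functions of $X_1^{(n)}$ converge
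locally uniformly to that of $X_1$, and none of them vanishes. So their
continuous logarithms converge \citep[Lemma~7.7]{S99}, and
\[
\E[e^{iuY_n}]=\frac q{q-\psi_n(iu)}\longrightarrow
\frac q{q-\psi(iu)}=\E[e^{iuY}],\qquad u\in\R .
\]
Since $Y$ has no atoms, $\p\{Y_n\le y\}\to\p\{Y\le y\}$ for every $y$. Taking
$y=0$ and $y=1$ in \eqref{tail}, we get $p_n\to p>0$ and $\zeta_n\to\zeta$.
Lemma~\ref{lem:key}(2) now gives $Z_n\to Z$ pointwise, which is (1).

By Lemma~\ref{lem:shape} we may apply Lemma~\ref{lem:convex} to $f_n=Z_n$. As
$Z'=qW$ is continuous on $(0,\infty)$, this gives (2). We may then apply it to
$f_n=-\log W_n$. As $W'_{n,\pm}=-W_nf'_{n,\pm}$, this gives (3).

\emph{The phase-type sequence and part (4).} We use the usual approximation by
Erlang mixtures, without trying to economize on phases. Let
\[
I_n:=[-n,-1/n],\qquad \lambda_n:=\nu(I_n)=O(n^2),\qquad
\mu_n:=\hat\mu-\int_{I_n}z1_{\{z>-1\}}\nu(\diff z).
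\]
For $z\in I_n$, let $E_{n,z}$ be the sum of $\lceil n^6|z|\rceil$ independent
exponential variables of rate $n^6$. Its mean is within $n^{-6}$ of $|z|$ and
its variance is at most $n^{-5}$, so $\E|E_{n,z}+z|\le2n^{-5/2}$. Define
$X^{(n)}$ by
\[
\psi_n(s):=\mu_ns+\frac12\sigma^2s^2
+\int_{I_n}\big(\E[e^{-sE_{n,z}}]-1\big)\nu(\diff z).
\]
Its jumps arrive at rate $\lambda_n$ and follow a finite mixture of Erlang laws,
which is of phase type. Since $\mu_n\uparrow\mu$, the process is in Case~1 or
Case~2 for all large $n$, and we discard the other $n$.

At $s=iu$, replacing $\E[e^{-sE_{n,z}}]$ by $e^{sz}$ changes $\psi_n(s)$ by at
most $2|u|\lambda_nn^{-5/2}$, which tends to $0$. The resulting expression is
$\psi(iu)$ with its integral restricted to $I_n$, and this tends to $\psi(iu)$.
Hence $X_1^{(n)}\to X_1$ in distribution. Finally $\sigma_n=\sigma$,
$\mu_n\to\mu$ and $\lambda_n\to\nu(-\infty,0)$, so (4) follows from
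\eqref{zero}.

The statements for $W_\zeta$ follow from $\zeta_n\to\zeta$ and the product rule.
For the integrals, use bounded convergence and $0\le W_{\zeta,n}\le W_n(b)$ on
$[0,b]$. \qed

\subsection{Proof of Proposition \ref{prop:mero}}
Let $\varphi_m$ be the product of the first $m$ factors in \eqref{mero}. Then
\[
\frac\zeta q\,\frac{\varphi_m(\zeta)-\varphi_m(s)}{s-\zeta}
=\sum_{k=1}^m\frac{C_k^{(m)}}{s+\xi_k},
\]
because both sides are rational, vanish at infinity, and have the same simple
poles and residues. By \eqref{phi}, $\zeta\varphi(\zeta)/q=1/\psi'(\zeta)$.
Letting $m\to\infty$, with monotone convergence on the right, we get
\[
\frac1{\psi'(\zeta)(s-\zeta)}-\frac1{\psi(s)-q}
=\sum_{k=1}^\infty\frac{C_k}{s+\xi_k},\qquad s>\zeta .
\]
So \eqref{series} holds for almost every $x>0$. The terms of the series are
nonnegative and decrease in $x$, so the series is finite and continuous on
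$(0,\infty)$. Hence \eqref{series} holds for all $x>0$, and at $x=0$ by monotone
convergence. In particular $\sum_kC_k<\infty$, and
\[
\overline W_m(x)-W(x)=\sum_{k=1}^\infty\big(C_k-C_k^{(m)}\big)e^{-\xi_kx}.
\]
The coefficients are nonnegative and sum to $\delta_m$, which therefore
decreases to $0$. This gives the bound for $W$. The bound for $W'$ follows by
termwise differentiation, which is justified by $\xi e^{-\xi x}\le1/(ex)$. \qed

\begin{thebibliography}{99}\small

\bibitem[Angtuncio Hern\'andez and Peralta(2026)]{AP26}
Angtuncio Hern\'andez, O. and Peralta, O. (2026). Matrix representations for
scale functions of spectrally negative L\'evy processes with rational jumps.
arXiv:2604.08889.

\bibitem[Asmussen et al.(2004)]{AAP04}
Asmussen, S., Avram, F. and Pistorius, M. R. (2004). Russian and American put
options under exponential phase-type L\'evy models.
\emph{Stochastic Process. Appl.} 109, 79--111.

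\bibitem[Avram et al.(2007)]{APP07}
Avram, F., Palmowski, Z. and Pistorius, M. R. (2007). On the optimal dividend
problem for a spectrally negative L\'evy process.
\emph{Ann. Appl. Probab.} 17, 156--180.

\bibitem[Behme and Oechsler(2020)]{BO20}
Behme, A. and Oechsler, D. (2020). On $q$-scale functions of spectrally negative
compound Poisson processes. arXiv:2007.15880.

\bibitem[Bingham(1975)]{B75}
Bingham, N. H. (1975). Fluctuation theory in continuous time.
\emph{Adv. Appl. Probab.} 7, 705--766.

\bibitem[de Finetti(1957)]{DF57}
de Finetti, B. (1957). Su un'impostazione alternativa della teoria collettiva
del rischio. \emph{Trans. XVth Int. Congress of Actuaries} 2, 433--443.

\bibitem[Delaporte(2013)]{D13}
Delaporte, C. (2013). L\'evy processes with marked jumps II: Application to a
population model with mutations at birth. arXiv:1305.6491.

\bibitem[Egami and Yamazaki(2010)]{EY10}
Egami, M. and Yamazaki, K. (2010). Solving optimal dividend problems via
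phase-type fitting approximation of scale functions. arXiv:1011.4732.

\bibitem[Egami and Yamazaki(2014)]{EY14}
Egami, M. and Yamazaki, K. (2014). Phase-type fitting of scale functions for
spectrally negative L\'evy processes. \emph{J. Comput. Appl. Math.} 264, 1--22.
Numbering as in arXiv:1005.0064.

\bibitem[Ivanovs(2021)]{I21}
Ivanovs, J. (2021). On scale functions for L\'evy processes with negative
phase-type jumps. \emph{Queueing Syst.} 98. arXiv:2012.08380.

\bibitem[Kuznetsov et al.(2012a)]{KKP12}
Kuznetsov, A., Kyprianou, A. E. and Pardo, J. C. (2012a). Meromorphic L\'evy
processes and their fluctuation identities.
\emph{Ann. Appl. Probab.} 22, 1101--1135.

\bibitem[Kuznetsov et al.(2012b)]{KKR12}
Kuznetsov, A., Kyprianou, A. E. and Rivero, V. (2012b). The theory of scale
functions for spectrally negative L\'evy processes. In \emph{L\'evy Matters II},
Springer. arXiv:1104.1280.

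\bibitem[Kyprianou(2006)]{K06}
Kyprianou, A. E. (2006). \emph{Introductory Lectures on Fluctuations of L\'evy
Processes with Applications}. Springer.

\bibitem[Kyprianou and Surya(2007)]{KS07}
Kyprianou, A. E. and Surya, B. A. (2007). Principles of smooth and continuous
fit in the determination of endogenous bankruptcy levels.
\emph{Finance Stoch.} 11, 131--152.

\bibitem[Loeffen(2008)]{L08}
Loeffen, R. L. (2008). On optimality of the barrier strategy in de Finetti's
dividend problem for spectrally negative L\'evy processes.
\emph{Ann. Appl. Probab.} 18, 1669--1680.

\bibitem[Mijatovi\'c et al.(2015)]{MVJ15}
Mijatovi\'c, A., Vidmar, M. and Jacka, S. (2015). Markov chain approximations to
scale functions of L\'evy processes. \emph{Stochastic Process. Appl.} 125.
Numbering as in arXiv:1310.1737.

\bibitem[Pistorius(2005)]{P05}
Pistorius, M. R. (2005). A potential-theoretical review of some exit problems of
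spectrally negative L\'evy processes. In \emph{S\'eminaire de Probabilit\'es
XXXVIII}, Springer, 30--41.

\bibitem[Rockafellar(1970)]{R70}
Rockafellar, R. T. (1970). \emph{Convex Analysis}. Princeton University Press.

\bibitem[Sato(1999)]{S99}
Sato, K. (1999). \emph{L\'evy Processes and Infinitely Divisible Distributions}.
Cambridge University Press.

\end{thebibliography}
\end{document}
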